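# A short proof and a correction of the facet theorem for p-cycle flow partition inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Atamtürk and Rajan on when p-cycle flow partition inequalities define facets for capacitated survivable network design. The proof routes the commodities on one spanning tree and protects them with fundamental cycles. We keep the original setting: the graph is complete, neither side of the partition has exactly two nodes, and the inequality refers to the direction of larger demand across the partition, this demand being fractional. In this setting we obtain necessary and sufficient facet conditions. They show that the published statement is false in two boundary cases, and they establish it in every other case. In the boundary cases, deleting some terms from the inequality yields a facet.

*Keywords:* Survivable network design; p-cycles; Partition inequalities; Facets; Spanning trees

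## 1. Introduction

Given a graph and a set of commodities, the survivable network design problem with directed p-cycles (SNP) asks for integral edge capacities, a routing, and slack reserved on directed cycles, such that the flow on any failed edge can be sent around these cycles. Protection by p-cycles goes back to Grover and Stamatelakis [6]. The directed model is due to Rajan and Atamtürk [10].

Inequalities defined on node partitions are a basic tool in network design. For models without failures they are studied by Magnanti et al. [7], Bienstock and Günlük [4] and Atamtürk [1]; see Atamtürk and Günlük [2] for a review. For such models, Raack et al. [9] show that facets of a cut relaxation carry over to the whole network when both sides of the cut are suitably connected. Bienstock and Muratore [5] treat survivability with global rerouting.

Atamtürk and Rajan [3] introduce the p-cycle flow partition inequalities for SNP, and their main theorem [3, Theorem 1] gives sufficient conditions for these to define facets. Their proof is the only one known to us. It uses three reference solutions and an auxiliary claim with five cases, in which flow is rerouted as capacity moves among the edges of the partition.

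The proof given here avoids this case analysis. It sends all demand across the partition on the one distinguished edge of the inequality, and uses the edges whose capacity is counted only for protection. Capacity can then be moved among these edges without changing the flow, and two explicit families of points determine all coefficients. Several ingredients come from [3]: the standard method of determining all equations valid on the face, the normalization of coefficients on a tree, the generous slack inside each side, and the use of cycles that cross the partition only twice. No result of [3] is assumed.

The theorem cannot be proved exactly as printed, because it has counterexamples, one of them on four nodes. We determine all of them and prove the theorem in every remaining instance.

Section 2 states the model. Section 3 contains the facet proof and the comparison with the published statement. Section 4 concludes.

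### Notations and assumptions

As in [3], $G=(N,E)$ is a complete graph and $F$ contains both orientations of each edge. For an arc $a$, we write $\bar a$ for its reverse and $[a]$ for its edge, and $[S]=\{[a]:a\in S\}$. Commodity $k\in K$ has source $s^k$, destination $t^k\ne s^k$ and rational demand $d^k\ge0$. We write $v\langle S\rangle=\sum_{h\in S}v_h$. Throughout, $\epsilon>0$ is sufficiently small.

## 2. Survivable network design with p-cycles

A *p-cycle* is a simple directed cycle with at least three arcs, and $\mathcal C$ is the set of p-cycles. A p-cycle *covers* arc $a$ if it contains $\bar a$ or has $[a]$ as a chord. Equivalently, it visits both ends of $a$ and does not contain $a$. Let $\mathcal C^a$ be the set of p-cycles covering $a$. (The formula in [3, Definition 1] has $a$ in place of $\bar a$. We follow the model and the text of [3].)

The variables are capacities $x\in\mathbb Z_+^E$, flows $y\in\mathbb R_+^{F\times K}$ and reserved slacks $z\in\mathbb R_+^{\mathcal C}$. Let $b^k_u$ be $d^k$ for $u=s^k$, $-d^k$ for $u=t^k$, and $0$ otherwise. The constraints of SNP are

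$$\sum_{v\ne u}(y^k_{uv}-y^k_{vu})=b^k_u,\qquad u\in N,\ k\in K, \tag{1}$$

$$\sum_{k\in K}y^k_a\le z\langle\mathcal C^a\rangle,\qquad a\in F, \tag{2}$$

$$\sum_{k\in K}y^k_a+\sum_{c\ni a}z_c\le x_{[a]},\qquad a\in F. \tag{3}$$

We call the left-hand side of (3) the *load* of $a$, and denote the convex hull of the feasible points by conv(SNP).

## 3. Partition inequalities for SNP

Let $(A,B)$ be a partition of $N$ into nonempty sets, and let $AB$ be the set of arcs from $A$ to $B$. Let $K_A$ be the set of commodities with source in $A$ and destination in $B$. Put $d_A=\sum_{k\in K_A}d^k$ and $y^A=\sum_{k\in K_A}y^k$, and define $d_B$ symmetrically. Let $\eta=\lceil d_A\rceil$ and $r=d_A-\lfloor d_A\rfloor$.

Fix $(ij)\in AB$ and $I\subsetneq AB\setminus\{(ij)\}$, so that
$$J:=AB\setminus(I\cup\{(ij)\})\ne\emptyset .$$
Throughout this section we assume, as does [3, Theorem 1], that
$$d_A\ge d_B,\qquad r>0,\qquad |A|\ne2,\qquad |B|\ne2. \tag{H}$$
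In particular, $d_A=\eta-1+r$. Also $|N|\ge4$, because $|AB|\ge2$ and neither side has two nodes.

**Definition 1.** $\mathcal C^{ij}_I$ is the set of p-cycles that cover $(ij)$ and contain no arc of $J$. For any p-cycle $c$, $n(c)$ is the number of edges of $[J]$ that $c$ traverses, in either direction.

### 3.1. P-cycle flow partition inequalities

The *p-cycle flow partition inequality* is
$$y^A\langle I\rangle+z\langle\mathcal C^{ij}_I\rangle+r\,x\langle[J]\rangle\ge r\eta. \tag{4}$$
We call the flow and slack variables that occur in (4) *charged*. For completeness we include the validity proof of [3], which is a mixed-integer rounding argument [8,11].

**Proposition 1.** *Inequality (4) is valid for SNP.*

**Proof.** Let $s$ be the sum of the charged variables and let $X=x\langle[J]\rangle$. Every p-cycle in $\mathcal C^{ij}\setminus\mathcal C^{ij}_I$ contains an arc of $J$. Using (1), then (2) on $(ij)$, then (3) on $J$, we get
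$$d_A\le y^A\langle AB\rangle\le y^A\langle I\rangle+y^A\langle J\rangle+z\langle\mathcal C^{ij}\rangle\le s+X .$$
If $X\ge\eta$, then (4) is clear. Otherwise $s\ge r+(\eta-1-X)\ge r(\eta-X)$. ∎

**Theorem 1.** *Under (H), inequality (4) is facet-defining for* conv(SNP) *if and only if*

- (i) $n(c)\le\eta$ *for all* $c\in\mathcal C$;
- (ii) $n(c)\le\eta-1$ *for all* $c\in\mathcal C^{ij}_I$; *and*
- (iii) $I=\emptyset$, *or* $d^k>0$ *for all* $k\in K_A$.

**Proof of sufficiency.** Let $\mathcal F$ be the face defined by (4). Fix a spanning tree $T$ of $G$ whose only edge between $A$ and $B$ is $[ij]$. Both orientations of its edges are called *tree arcs*. For a non-tree arc $a$, let $D_a$ be the p-cycle formed by $a$ and the tree path from its head to its tail.

For $a\in I\cup J$, the cycle $D_a$ crosses the partition on $a$ and $(ji)$ only, and it covers $(ij)$. Its reverse $D_{\bar a}$ covers $(ji)$ and $a$. Among these cycles, only the $D_a$ with $a\in I$ belong to $\mathcal C^{ij}_I$.

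*Two families of points.* Let $M=1+\sum_k d^k$. All our points share the following part.

- Each commodity is routed on its path in $T$.
- Each p-cycle inside $A$ or inside $B$ has slack $M$.
- Each edge outside $[J]$ has an integral capacity large enough that (3) is strict on it.

Then $(ij)$ carries flow $d_A$, $(ji)$ carries flow $d_B$, and non-tree arcs carry none. Since $|A|,|B|\neq2$, an arc inside a side is covered by a triangle in that side, so (2) is strict on it. Feasibility therefore depends only on (2) for $(ij)$ and $(ji)$, and on (3) for the edges of $[J]$.

We set $x_{[a]}=\xi_a$ for $a\in J$, where $\xi\in\mathbb Z_+^J$. Say that $\xi$ *supports* $c$ if $\xi_a\ge1$ whenever $c$ traverses $[a]$. As $J\neq\emptyset$, a supporting $\xi$ exists with any prescribed integral sum $\xi\langle J\rangle\ge n(c)$. Slacks that are not mentioned below are zero.

Fix $\theta$ with $d_A/\eta<\theta<1$. For $\xi\langle J\rangle=\eta$, define
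$$P(\xi):\qquad z_{D_a}=z_{D_{\bar a}}=\theta\xi_a\quad(a\in J).$$
Each of $(ij)$ and $(ji)$ is covered by slack $\theta\eta>d_A\ge d_B$. For $a\in J$, both $a$ and $\bar a$ have load $\theta\xi_a$. No charged variable is positive. Hence $P(\xi)\in\mathcal F$, and

> (∗) at $P(\xi)$, constraint (2) is strict on all tree arcs, and (3) is strict on all edges of positive capacity.

For $c\in\mathcal C^{ij}_I$, use (ii) to choose $\xi$ supporting $c$ with $\xi\langle J\rangle=\eta-1$, and define
$$Q(c):\qquad z_c=r,\qquad z_{D_a}=\xi_a\quad(a\in J),\qquad z_{D_{\bar f}}=M\quad(f\in I).$$
Arc $(ij)$ is covered by slack $r+\eta-1=d_A$. Since $c$ must leave $A$ on an arc of $I$, we have $I\ne\emptyset$, so $(ji)$ is covered by slack at least $M$. An arc $a\in J$ has load $\xi_a$. Its reverse has load $r<1\le\xi_a$ if it lies on $c$, and load $0$ otherwise. The left-hand side of (4) equals $r+r(\eta-1)$. Hence $Q(c)\in\mathcal F$.

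Now let
$$\sum_{k\in K}\sum_{a\in F}\pi^k_ay^k_a+\sum_{e\in E}\beta_ex_e+\sum_{c\in\mathcal C}\kappa_cz_c=\gamma \tag{5}$$
hold on $\mathcal F$. Root $T$ at any node. By adding multiples of (1), working outward from the root, we may assume that $\pi^k_a=0$ for all $k$ and all tree arcs $a$ pointing away from the root.

*Step 1: variables absent from (4) have coefficient zero.* By (∗), each of the following changes to $P(\xi)$ gives another point of $\mathcal F$.

- For $e\notin[J]$, add $1$ to $x_e$. Thus $\beta_e=0$.
- For $c\notin\mathcal C^{ij}_I$, use (i) to choose $\xi$ supporting $c$, and add $\epsilon$ to $z_c$. Thus $\kappa_c=0$.
- Send $\epsilon$ units of commodity $k$ in both directions along an edge of $T$. Thus $\pi^k$ vanishes on all tree arcs.
- Let $a$ be a non-tree arc with $y^k_a$ uncharged. One of the nodes $i,j$ is not an end of $a$. As $|N|\ge4$, some directed triangle $c$ contains $\bar a$ and avoids that node. It covers $a$ but not $(ij)$. Use (i) to choose $\xi$ supporting $c$, add $\epsilon$ to $z_c$, and send $\epsilon$ units of $k$ around $D_a$. Since $\kappa_c=0$ and $\pi^k$ vanishes on tree arcs, $\pi^k_a=0$.

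*Step 2: the remaining coefficients.* For $a\in J$, substitute into (5) the point $P(\xi)$ with $\xi_a=\eta$. This gives $\beta_{[a]}=\gamma/\eta=:\beta$. For $c\in\mathcal C^{ij}_I$, substituting $Q(c)$ gives $(\eta-1)\beta+r\kappa_c=\eta\beta$, so $\kappa_c=\beta/r$.

Finally, let $f\in I$ and $k\in K_A$. At $Q(D_f)$, commodity $k$ has flow $d^k$ on $(ij)$, which is positive by (iii). Divert $\epsilon$ of it to the path from $i$ to $j$ made of $f$ and tree arcs inside $A$ and $B$, and lower $z_{D_f}$ by $\epsilon$. Both sides of (2) for $(ij)$ drop by $\epsilon$, the new flow on $f$ is covered by $D_{\bar f}$, and no load on $[J]$ changes. The new point is thus in $\mathcal F$, and $\pi^k_f=\kappa_{D_f}=\beta/r$.

So, up to multiples of (1), equation (5) is $\beta/r$ times the equality form of (4). Hence $\dim\mathcal F\ge\dim\operatorname{conv(SNP)}-1$. Adding a unit of capacity on an edge of $[J]$ to $P(\xi)$ gives a feasible point outside $\mathcal F$. Therefore $\mathcal F$ is a facet. ∎

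**Proof of necessity.** We first show that if a condition fails, then some flow or slack variable $w$ vanishes on $\mathcal F$.

At a feasible point, $z_c>0$ forces $x\langle[J]\rangle\ge n(c)$ by integrality (compare [3, Remark 2]). If $c$ violates (i) or (ii), this makes (4) strict, and we take $w=z_c$. If (iii) fails, let $f\in I$, and let $k\in K_A$ have $d^k=0$. The proof of Proposition 1 is unaffected by removing $k$ from $K_A$, so (4) stays valid without the terms $y^k\langle I\rangle$. We take $w=y^k_f$.

Some feasible point has $w>0$, since every nonnegative $(y,z)$ satisfying (1) becomes feasible once $z$ is increased enough and $x$ is chosen large. Also, the construction of $P(\xi)$ did not use (i)–(iii). Adding a unit of capacity on $[J]$ to it gives a feasible point with $w=0$ outside $\mathcal F$. So $\mathcal F$ lies strictly inside the proper face $w=0$, and it is not a facet. ∎

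### 3.2. The matching condition

Theorem 1 of [3] asserts that (4) is facet-defining whenever (H) holds and
$$|M^1\cup M^2|\le\eta\quad\text{for all disjoint matchings }M^1,M^2\subseteq[J]. \tag{6}$$
The exact form of this assertion is as follows.

**Theorem 2.** *Under (H) and (6), inequality (4) is facet-defining for* conv(SNP) *unless*

- (a) $[J]$ *is a matching with exactly* $\eta$ *edges, or*
- (b) $I\ne\emptyset$ *and some commodity in* $K_A$ *has zero demand.*

*In cases (a) and (b) it is not facet-defining.*

**Proof.** Case (b) is the negation of (iii). By Theorem 1, it suffices to show that (i) holds and that (ii) fails exactly in case (a).

The edges of $[J]$ that a p-cycle $c$ traverses from $A$ to $B$ form a matching $M^1$. Those it traverses from $B$ to $A$ form a matching $M^2$ disjoint from $M^1$. So (6) gives (i). If $c$ violates (ii), then $M^1=\emptyset$ and $|M^2|=\eta$. A further edge $e\in[J]$ would make $\{e\}$ and $M^2$ violate (6). Hence $[J]=M^2$, which is (a).

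Conversely, assume (a). Split $N$ into directed paths: the arcs $\bar a$ with $a\in J$, and the remaining nodes taken singly. There are at least three paths, because one side has at least three nodes and no path contains two of them. The nodes $i$ and $j$ lie on different paths. Order the paths cyclically so that the path of $j$ does not directly follow that of $i$, and join them in this order. The resulting p-cycle $c$ visits $i$ and $j$, avoids $(ij)$ and $J$, and has $n(c)=\eta$. It violates (ii). ∎

**Example 1.** Let $A=\{i\}$ and $B=\{j,u,v\}$, with a single commodity from $i$ to $j$ of demand $1/2$. Take $I=\{(iu)\}$, so that $J=\{(iv)\}$. Then $\eta=1$, conditions (H) and (6) hold, and (4) reads
$$y_{iu}+z\langle\mathcal C^{ij}_I\rangle+\tfrac12x_{[iv]}\ge\tfrac12 .$$
The p-cycle $c$ given by $i\to u\to j\to v\to i$ has chord $[ij]$ and belongs to $\mathcal C^{ij}_I$. If $z_c>0$, then $x_{[iv]}\ge1$ and the inequality is strict. So it does not define a facet. The argument of [3] breaks down here in Case 2b of Claim 1, which assigns capacity zero to an edge of $c$ and then reserves positive slack on $c$.

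**Remark 1** (*Repair*). Assume (H) and (i), the latter being implied by (6). Delete from (4) the variables $z_c$ with $n(c)=\eta$ and the variables $y^k_f$ with $d^k=0$. The inequality stays valid: these $z_c$ vanish whenever $x\langle[J]\rangle<\eta$, and commodities of zero demand can be removed from $K_A$.

Now regard the deleted variables as uncharged. The remaining ones satisfy (ii) and (iii), and each $z_{D_f}$ with $f\in I$ remains charged because $n(D_f)=0$. The sufficiency proof therefore applies without change, and the new inequality is facet-defining. Thus the hypotheses of [3] always yield a facet, which is (4) itself outside cases (a) and (b).

**Remark 2** (*Necessity*). Condition (6) is not necessary, contrary to [3, Remark 2]. Assume (H), let all demands be positive, let $\eta=6$, and let $[J]$ consist of two node-disjoint 4-cycles. Then $[J]$ is the union of two disjoint matchings with eight edges in total, so (6) fails. However, a p-cycle traverses at most six of these edges. A p-cycle in $\mathcal C^{ij}_I$ traverses only a matching, hence at most four. By Theorem 1, inequality (4) is facet-defining.

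## 4. Concluding remarks

For complete graphs and under (H), we characterized the p-cycle flow partition inequalities that define facets. The characterization contains every true instance of [3, Theorem 1] and identifies the false ones. The proof is short because the routing is fixed on a tree, so that the counted capacity can be placed wherever a given p-cycle needs it. We did not consider partitions with a side of two nodes, where the edge inside that side can be protected only by cycles crossing the partition. Nor did we consider the subset-Q inequalities of [3, Section 3.2].
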